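# Dunnett meets Stein: Admissibility of one-sided simultaneous confidence bounds for normal means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the classical single-step lower confidence bounds for $m$ normal means with known, nonsingular covariance matrix can be uniformly improved. Bounds are compared by their total distance from the estimates in every sample, or by their total expected shortfall below the parameters. Both totals use the weights for which the given critical values are the optimal fixed choice. An improvement exists if $m\ge4$, and for $m=3$ unless all correlations and all marginal levels are equal. In the remaining cases the bounds are admissible (for the shortfall we assume $\alpha\le0.1$). For equal correlations, equal levels and $m\ge4$, the improvement has a closed form. It then also applies to Dunnett's $t$-bounds with at least two degrees of freedom. For many independent estimates with nearly equal means, the average distance can be asymptotically halved without being increased in any sample. Finally, no monotone bounds, and hence no projection of monotone local tests, improve the single-step bounds with respect to the distance criterion.

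## 1 Introduction

The single-step bounds of Dunnett (1955) and Šidák (1967) are the standard examples of simultaneous confidence intervals (SCI). They distribute the level $\alpha$ over the parameters in a fixed way. With the partitioning principle, this distribution may depend on the parameter values. This is the basis of the informative SCI of Brannath and Schmidt (2014) and Brannath et al. (2024).

Brannath and Kluge (2026) treat general monotone weights $w_i(\theta)$ that sum to one. Under their regularity conditions, the bounds $L$ solve $p_i(L_i)=\alpha w_i(L)$, where $p_i(\cdot)$ are the marginal p-value functions. Hence every sample satisfies
$$\sum_{i=1}^m p_i(L_i)=\alpha. \tag{1}$$
They argue that it is sensible to spend more level on small parameter values than on large ones, and they call for an optimality theory based on gains and losses.

Such a theory must first settle a basic question. Is a variable distribution of the level only a way of expressing preferences, or can it be uniformly better than the best fixed distribution? We answer this question for normal estimates with known covariance. It can be uniformly better for four or more parameters. It cannot for one or two, and for three the answer depends on whether the problem is exactly symmetric.

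The closest earlier results concern the usual confidence sphere. It is inadmissible in dimension at least three (Brown, 1966; Joshi, 1967; Hwang and Casella, 1982) and admissible otherwise (Joshi, 1969); see the review of Casella and Hwang (2012). These improvements recentre a set of fixed volume, following Stein (1956). This does not settle the one-sided problem, because an orthant has infinite volume and its location determines how informative it is. Indeed, the critical dimension turns out to be different. Qiu and Hwang (2007) obtain shorter simultaneous intervals under an empirical Bayes notion of coverage, and Cohen and Sackrowitz (2005) study the admissibility of one-sided multiple tests. We are not aware of an earlier admissibility classification for one-sided SCI.

Section 2 introduces the criteria and Section 3 states the classification. Section 4 gives explicit improvements, and Section 5 draws conclusions for the partitioning principle. We close with a discussion. The theorems are proved in the Appendix.

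## 2 Single-step bounds and their comparison

After dividing by the known standard errors, we observe
$$X=\theta+Z,\qquad Z\sim N(0,\Sigma),\qquad \theta\in\mathbb R^m,$$
where $\Sigma$ is a known positive definite correlation matrix. Let $\phi_\Sigma$ and $F$ be the density and distribution function of $Z$, and let $\phi$ and $\Phi$ be those of $N(0,1)$. Inequalities between vectors are componentwise.

Lower bounds are measurable maps $L:\mathbb R^m\to\mathbb R^m$. For a given $\alpha\in(0,1)$, they are *valid* if $\mathbb P_\theta(L(X)\le\theta)\ge1-\alpha$ for all $\theta$. Every vector $c$ with $F(c)=1-\alpha$ gives valid *single-step bounds*
$$L^0(x)=x-c .$$
We call $(\Sigma,c)$ *balanced* if all off-diagonal entries of $\Sigma$ are equal and $c_1=\dots=c_m$.

Put $f_i=\partial_iF(c)>0$ and $\gamma_i=f_i/\Phi(c_i)$. We compare bounds by their *margin* or by their *expected shortfall*,
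$$M(x,L)=\sum_i f_i\,\big(x_i-L_i(x)\big),\qquad U(\theta,L)=\sum_i\gamma_i\,\mathbb E_\theta(\theta_i-L_i)^+ .$$
In the balanced case, both are proportional to unweighted sums.

These weights are the only ones for which the question is of interest. They express the Lagrange condition for $c$ to be the best vector of critical values. For weights not proportional to them, $L^0$ is already improved by other single-step bounds. Conversely, any positive weights arise in this way up to a factor, namely from the $c$ that minimizes the criterion over $\{F\ge1-\alpha\}$.

**Definition 1.** Valid bounds $L$ are *at least as good* as $L^0$ for the margin if $M(x,L)\le M(x,L^0)$ for all $x$, and for the shortfall if $U(\theta,L)\le U(\theta,L^0)$ for all $\theta$. We call $L^0$ *admissible* if every such $L$ equals $L^0$ almost everywhere. We call $L$ a *strict improvement* if the inequality is strict everywhere and, in addition, $\mathbb P_\theta(L\le\theta)>1-\alpha$ for all $\theta$.

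The margin criterion is the one-sided counterpart of the usual requirement that an improved confidence set has no larger volume in any sample.

## 3 Admissibility of single-step bounds

**Theorem 1.** *Consider the model of Section 2.*

*(a) Let $m\ge4$, or let $m=3$ and $(\Sigma,c)$ be unbalanced. Then, for each of the two criteria, $L^0$ has a smooth strict improvement.*

*(b) Let $m\le2$, or let $m=3$ and $(\Sigma,c)$ be balanced. Then $L^0$ is admissible for the margin. If $\alpha\le0.1$, it is also admissible for the shortfall.*

**Example 1 – Comparisons with a control.** Suppose that $m$ doses with group sizes $n_i$ are compared with a control of size $n_0$, with known variance and $\alpha=0.025$. The correlations are $\lambda_i\lambda_j$, where $\lambda_i^2=n_i/(n_i+n_0)$. Dunnett's bounds are therefore admissible for two doses and inadmissible for four or more. For three doses they are admissible if and only if $n_1=n_2=n_3$.

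The following heuristic explains the result. In the balanced case, let $L=L^0+g(X)$, where $g$ is small, varies slowly and satisfies $\sum_ig_i=0$. The margin is unchanged, and the coverage probability is approximately
$$1-\alpha-d\,\operatorname{div}g(\theta)+O(|g(\theta)|^2),\qquad d>0 .$$
Giving less level to larger estimates makes the divergence negative, and so increases the coverage. The unequal distribution of the level has only a quadratic cost. This leads to a differential inequality of the type familiar from point estimation (Brown, 1971, 1979), which can be solved from dimension three on. Since $g$ has only $m-1$ free components, we need $m\ge4$.

Without balance, the remaining direction also contributes, but only through a derivative of some order $k\ge2$. For $m=3$, the problem then behaves as if its dimension were $2+1/k$, and this is just enough.

## 4 Explicit improvements of the Dunnett and Šidák bounds

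### 4.1 Equal correlations with known or estimated variance

In the balanced case, one formula serves both criteria. It shrinks towards the grand mean $\bar X$, as Lindley (1962) suggested for point estimation.

**Theorem 2.** *Let $X\sim N(\theta,\sigma^2\Sigma)$, where $m\ge4$ and $\Sigma$ is a known positive definite correlation matrix with equal off-diagonal entries. Let $\hat\sigma^2$ be either the known $\sigma^2$ or the usual independent chi-square estimate with at least two degrees of freedom. Let the scalar $c$ give the bounds $X_i-c\hat\sigma$ simultaneous coverage $1-\alpha$. Then there are constants $\varepsilon,\eta,R>0$ such that*
$$L_i=X_i-c\hat\sigma-\varepsilon\hat\sigma^2\,\frac{X_i-\bar X-\eta\hat\sigma}{R^2\hat\sigma^2+\sum_j(X_j-\bar X)^2} \tag{2}$$
*has the following properties:*

- *the coverage probability exceeds $1-\alpha$ for all $(\theta,\sigma)$;*
- *$\sum_iL_i>\sum_i(X_i-c\hat\sigma)$ in every sample;*
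- *$\sum_i\mathbb E(\theta_i-L_i)^+<\sum_i\mathbb E(\theta_i-X_i+c\hat\sigma)^+$ for all $(\theta,\sigma)$.*

### 4.2 Size of the gain for many parameters

The correction in (2) may be small. However, the surplus coverage that it creates can be spent on samples in which the estimates are close to each other.

**Theorem 3.** *Let $\Sigma$ be the identity, fix $\alpha$, and let $c_m=\Phi^{-1}((1-\alpha)^{1/m})$ be Šidák's critical value. For all sufficiently large $m$, there are valid bounds $L$ with*
$$\frac1m\sum_i\big(x_i-L_i(x)\big)\le c_m\qquad\text{for every }x .$$
*Along any sequence of parameters with $\max_i\theta_i-\min_i\theta_i=o(c_m)$ as $m\to\infty$, the same bounds satisfy*
$$\frac1m\sum_i(X_i-L_i)\le\Big(\frac12+o_P(1)\Big)c_m .$$

## 5 Consequences for the partitioning principle

In our model, $p_i(t)=1-\Phi(X_i-t)$. By Bonferroni's inequality, all bounds with property (1) satisfy
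$$F\big(x-L(x)\big)\ge1-\alpha\qquad\text{for all }x. \tag{3}$$

**Corollary 1.** *Let $m\ge4$ and let the margin be formed with arbitrary positive weights. Then there are valid bounds whose margin is, in every sample, strictly smaller than that of all bounds satisfying (3).*

To see this, choose $c$ with $f$ proportional to the weights. Since $\log F$ is concave, $F(a)\ge F(c)$ implies $f\cdot a\ge f\cdot c$. So (3) implies $M(x,L)\ge M(x,L^0)$, and Theorem 1(a) applies. In particular, the improved bounds have $\sum_ip_i(L_i)>\alpha$ in every sample and are nevertheless conservative at every $\theta$.

One may ask whether a better choice of local tests would achieve the same. Call $L$ *monotone* if $x\le x'$ implies $L(x)\le L(x')$. If the local tests $\psi_\theta(x)$ are non-decreasing in $x$, then their projection $L_i(x)=\inf\{\theta_i:\psi_\theta(x)=0\}$ is monotone. This covers weighted Bonferroni and weighted parametric tests with arbitrary parameter-dependent weights, whether or not they are consonant.

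**Theorem 4.** *In the model of Section 2, with any $m$ and $\alpha$, let $L$ be monotone and at least as good as $L^0$ for the margin. Then $L=L^0$.*

## 6 Summary and discussion

For normal estimates with known covariance, a data-dependent distribution of the level is uniformly better than the best fixed one as soon as there are four parameters, or three in an unbalanced problem. In the balanced case, the improvement moves level towards the smaller estimates. This gives a decision-theoretic reason for the direction favoured by Brannath and Kluge (2026). By Theorem 4, however, a uniform gain in margin requires giving up monotonicity.

The improvements concern weighted sums, so an individual bound can be lower than its single-step counterpart. We have shown that the constants in (2) exist, but have not determined their admissible ranges or best values. We have also not settled the classification for an estimated variance, or the shortfall part of Theorem 1(b) for $\alpha>0.1$.

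## Appendix A: Normal orthant probabilities

We use two published inequalities. Marginals of log-concave functions are log-concave (Prékopa, 1973). The function $\Phi^{-1}\circ F$ is concave, which is the inequality of Ehrhard (1983) for convex sets, applied to orthants. Throughout, $C$ denotes positive constants that may change from line to line.

Completing the square gives
$$\mathbb E\big[e^{\xi\cdot Z}\mathbf 1\{Z\le a\}\big]=e^{\xi^\top\Sigma\xi/2}F(a-\Sigma\xi). \tag{4}$$

**Lemma 1.** *The Hessian of $\log F$ is negative definite everywhere.*

*Proof.* Let $\xi^\top\Sigma\xi=1$ and $T=\xi\cdot Z$. By (4), the second derivative of $t\mapsto\log F(a-t\Sigma\xi)$ at $0$ is $\operatorname{Var}(T\mid Z\le a)-1$. Let $p$ be the conditional density of $T$. The ratio $p/\phi$ is bounded, and it is log-concave by Prékopa's theorem. Let $p_0$ be the normal density with variance one and the same mean as $p$.

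If $p=p_0$, boundedness forces this mean to be zero. Then $F(a-t\Sigma\xi)$ is constant in $t$ by (4). This is impossible, since it tends to zero in at least one direction.

Hence $\{p>p_0\}$ is an interval with endpoints $t_1<t_2$. Both are finite, because $p$ and $p_0$ have the same mass and mean. Therefore
$$\operatorname{Var}(T\mid Z\le a)-1=\int(t-t_1)(t-t_2)(p-p_0)\,dt<0.\qquad\square$$

Let $\kappa_i$ be the law of $Z$ given $Z_i=c_i$ and $Z_j\le c_j$ for all $j\ne i$. Thus $f_i\kappa_i$ has density $\phi_\Sigma$ on the $i$-th face of $\{z\le c\}$.

**Lemma 2.** *Let $G:\mathbb R^m\to\mathbb R^m$ be continuously differentiable with $|G(z)|+|\nabla G(z)|\le\delta(1+|z|)^k$, where $k\ge1$. Then, for every $c\in\mathbb R^m$,*
$$\mathbb P(Z+G(Z)\le c)=F(c)-\sum_if_i\int G_i\,d\kappa_i+O(\delta^2), \tag{5}$$
$$\mathbb E(c_i-Z_i-G_i(Z))^+=\mathbb E(c_i-Z_i)^+-\mathbb E\big[G_i(Z)\mathbf 1\{Z_i\le c_i\}\big]+O(\delta^2), \tag{6}$$
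*with constants depending only on $\Sigma$ and $k$.*

*Suppose further that $m=4$, $\Sigma$ is the identity, all $c_i$ equal some $b\ge1$, and $|G|+|\nabla G|\le\min\{\delta(1+|z|/b),1/(2b)\}$. Then the remainder in (5) is $O(\delta^2b\,\phi(b))$ with an absolute constant.*

*Proof.* Assume first that $|G|+|\nabla G|\le\min\{\delta\omega,1/(2b)\}$, where $b\ge1$ and $\omega(z)=(1+|z|/b)^k$. Let $\phi^*(z)$ be the supremum of $\phi_\Sigma+|\nabla\phi_\Sigma|$ over the ball of radius $1/b$ around $z$. Let $I_i$ and $I_{ij}$ be the integrals of $\omega^2\phi^*$ over $\{z_i=c_i\}$ and over $\{z_i=c_i,z_j=c_j\}$.

Put $A_i=\{z_i\le c_i\}$, $B_i=\{z_i+G_i(z)\le c_i\}$ and $d_i=\mathbf 1_{B_i}-\mathbf 1_{A_i}$. Telescoping twice gives
$$\Big|\prod_i\mathbf 1_{B_i}-\prod_i\mathbf 1_{A_i}-\sum_id_i\prod_{j\ne i}\mathbf 1_{A_j}\Big|\le\sum_{i<j}|d_id_j| .$$

Fix $z$ with $z_i=c_i$. Since $|\nabla G|\le1/2$, we have $z-te_i\in B_i$ exactly when $t\ge t_0$, where $t_0=G_i(z-t_0e_i)$. Moreover,
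$$|t_0|\le\min\{C\delta\omega(z),1/(2b)\},\qquad |t_0-G_i(z)|\le C\delta^2\omega(z)^2 .$$
The integral of $d_i\phi_\Sigma$ along this line is thus
$$-\int_0^{t_0}\phi_\Sigma(z-te_i)\,dt=-G_i(z)\phi_\Sigma(z)+O\big(\delta^2\omega(z)^2\phi^*(z)\big).$$
Next, $d_id_j\ne0$ requires that $|z_i-c_i|$ and $|z_j-c_j|$ are both at most $|G(z)|$. Hence $\mathbb E|d_id_j|\le C\delta^2I_{ij}$. The remainder in (5) is therefore at most $C\delta^2(\sum I_i+\sum I_{ij})$. The remainder in (6) is at most
$$\mathbb E\big[|G_i|\,\mathbf 1\{|Z_i-c_i|\le|G_i|\}\big]\le C\delta^2I_i .$$

In the special case, $\phi^*(z)\le(2+|z|)e^{|z|/b}\phi_\Sigma(z)$. This gives $I_i,I_{ij}\le Cb\,\phi(b)$, as required.

For the general statement take $b=1$. Then $I_i$ and $I_{ij}$ are bounded uniformly in $c$, and it remains to remove the restriction $|G|+|\nabla G|\le1/2$. For $\delta$ bounded away from zero, the claims are trivial. For small $\delta$, multiply $G$ by a smooth cutoff with gradient at most one, which equals one for $|z|\le\delta^{-1/(2k)}$ and zero for $|z|\ge\delta^{-1/(2k)}+2$. The product satisfies the restriction. By the normal tail bound, each term in (5) and (6) changes by $O(\delta^2)$, uniformly in $c$. $\square$

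## Appendix B: Mathematical results for inadmissibility

For a measure $\nu$ write $\nu[v](x)=\int v(x+z)\,\nu(dz)$. We treat both criteria at once:

- For the margin, let $\tau_i$ be the point mass at $0$, and let $\Lambda\equiv1$.
- For the shortfall, let $\tau_i$ be the law of $Z$ given $Z_i\le c_i$, and let $\Lambda=\Phi$.

Let $\tau_{-i}$ be the convolution of all $\tau_j$ with $j\ne i$, and put
$$\nu_i=\kappa_i*\tau_{-i},\qquad q_i(a)=\partial_iF(a)/\Lambda(a_i).$$
Differentiating (4) in $a_i$ gives the moment generating function of $\kappa_i$. Dividing it by that of $\tau_i$, we obtain
$$\int e^{\xi\cdot z}\,\nu_i(dz)=H(\xi)\,\frac{q_i(c-\Sigma\xi)}{q_i(c)}, \tag{7}$$
where $H>0$ does not depend on $i$.

**Lemma 3.** *(i) The means of $\nu_1,\dots,\nu_m$ are affinely independent. (ii) Let $m=3$. If, for some $\xi\ne0$, the law of $\xi\cdot z$ is the same under all $\nu_i$, then $(\Sigma,c)$ is balanced.*

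*Proof.* (i) By (7), the mean of $\nu_i$ is a common vector minus $\Sigma\nabla\log q_i(c)$. An affine dependence therefore gives $s\ne0$ with $f\cdot s=0$ and $\sum_if_is_i\nabla\log q_i(c)=0$. Taking the inner product with $s$ yields
$$s^\top\nabla^2F(c)\,s=\sum_if_is_i^2\,\Lambda'(c_i)/\Lambda(c_i)\ge0 .$$
Since $f\cdot s=0$, the left side equals $F(c)\,s^\top\nabla^2\log F(c)\,s$. This contradicts Lemma 1.

(ii) Put $w=\Sigma\xi$ and $a(t)=c+tw$. By (7),
$$q_i(a(t))/q_i(c)\ \text{ does not depend on } i,\quad\text{for all }t\in\mathbb R. \tag{8}$$
So along this line, $\nabla F$ is a positive multiple of the gradient of the convex function $\Psi(a)=\sum_iq_i(c)\int_0^{a_i}\Lambda$.

Suppose that $w$ has entries of both signs. Then $F(a(t))\to0$ as $t\to\pm\infty$, so there are points $a\ne a'$ on the line with $F(a)=F(a')$. By Lemma 1, both $\nabla F(a)\cdot(a'-a)$ and $\nabla F(a')\cdot(a-a')$ are positive. The same then holds for $\Psi$, contradicting convexity. We may thus assume $w\ge0$.

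Let $t\to\infty$. If $w_i>0$, then $q_i(a(t))\to0$. If $w_i=0$, then $q_i(a(t))\ge q_i(c)$. By (8), all $w_i$ are therefore positive. Now use
$$\partial_iF(a)=\phi(a_i)\,\mathbb P(Z_j\le a_j\text{ for all }j\ne i\mid Z_i=a_i).$$
If $w_i$ is a smallest entry of $w$, the conditional probability tends to one, so $q_i(a(t))\sim\phi(c_i+tw_i)$. For every $j$ we have $q_j(a(t))\le(1+o(1))\,\phi(c_j+tw_j)$. So (8) forces all $w_j$ to be equal, and the asymptotic equivalence then holds for every index. Applying (8) again shows that all $c_j$ are equal and that all $q_j$ coincide on the line.

In particular, the line contains $0$, and the three numbers
$$\partial_iF(0)=\phi(0)\Big(\frac14+\frac{\arcsin\rho_{jl\cdot i}}{2\pi}\Big)$$
are equal. Here $\rho_{jl\cdot i}$ is the partial correlation of the other two coordinates given $Z_i$. Hence $\Sigma^{-1}=DED$, where $D$ is a positive diagonal matrix and $E$ is invariant under permutations of the indices. Since $\Sigma$ has unit diagonal, $D$ is a multiple of the identity. $\square$

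The next lemma is the key to the unbalanced case $m=3$. On $\mathbb R^3$ write $x=(y,u)$ with $y\in\mathbb R^2$. For an integer $k\ge2$, put
$$\Delta_\lambda x=(\lambda y,\lambda^{1/k}u),\qquad\|x\|=(|y|^2+u^{2k})^{1/2}.$$

**Lemma 4.** *Let $(s_1,s_2)\ne0$ and*
$$\mathcal DV=\partial_{y_1}V_1+\partial_{y_2}V_2+\partial_u^k(s_1V_1+s_2V_2).$$
*There is a smooth $V:\mathbb R^3\setminus\{0\}\to\mathbb R^2$ with $V(\Delta_\lambda x)=\lambda^{-1}V(x)$ for all $\lambda>0$, and $\mathcal DV<0$ everywhere.*

*Proof.* Applying the same invertible linear map to $y$ and $V$, we may assume $(s_1,s_2)=(1,0)$. For $\psi\in C_c^\infty(\mathbb R^3\setminus\{0\},\mathbb R^2)$, put $V_\psi(x)=\int_0^\infty\psi(\Delta_\lambda x)\,d\lambda$. This field is smooth and has the required homogeneity, and
$$\mathcal DV_\psi(x)=\int_0^\infty\lambda\,(\mathcal D\psi)(\Delta_\lambda x)\,d\lambda .$$

Suppose that no $\mathcal DV_\psi$ is negative on all of the compact set $S=\{\|x\|=1\}$. These functions then form a subspace of $C(S)$ that misses the open cone of negative functions. By the Hahn–Banach and Riesz theorems, some probability measure $P$ on $S$ annihilates them all. Define a nonzero Radon measure $\mu$ on $\mathbb R^3\setminus\{0\}$ by
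$$\int h\,d\mu=\int_S\int_0^\infty\lambda\,h(\Delta_\lambda x)\,d\lambda\,P(dx).$$
Then $\mu(\Delta_\lambda A)=\lambda^2\mu(A)$, and $\int\mathcal D\psi\,d\mu=0$ for all $\psi$.

Taking $\psi_1=0$ shows that $\partial_{y_2}\mu=0$. Write $t=y_1$. On $\{y_2>0\}$ we therefore have $\mu=\zeta(dt,du)\,dy_2$, with a Radon measure $\zeta$ on the whole plane. It satisfies
$$\zeta(\Delta_\lambda A)=\lambda\zeta(A),\qquad\int(\partial_t+\partial_u^k)h\,d\zeta=0\quad\text{for all }h\in C_c^\infty(\mathbb R^2).$$

We show that $\zeta=0$. For $\chi\in C_c^\infty(\mathbb R)$, the signed measure $n_\chi(dt)=\int\chi(u)\,\zeta(dt,du)$ satisfies $n_\chi'=n_{\chi^{(k)}}$ in the sense of distributions. All its derivatives are thus measures, so $n_\chi$ is a smooth function. By positivity, $n_\chi(t)=\int\chi\,d\zeta_t$ for Radon measures $\zeta_t$. The scaling property becomes
$$n_\chi(\lambda t)=\int\chi(\lambda^{1/k}u)\,\zeta_t(du).$$

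Choose $\chi\ge0$ with $\chi(u)=u^2$ near $0$. Setting $t=0$ and letting $\lambda\to\infty$ gives $n_\chi(0)=0$. Since $n_\chi$ is smooth and non-negative, $n_\chi(t)=O(t^2)$ near $0$. By Fatou's lemma,
$$\int u^2\,\zeta_t(du)\le\liminf_{\lambda\to0}\lambda^{-2/k}n_\chi(\lambda t)=0 .$$
So every $\zeta_t$ is concentrated at $0$. Now choose $\chi$ with $\chi(u)=u^k$ near $0$. Then $n_\chi\equiv0$, and hence $0=n_\chi'(t)=k!\,\zeta_t(\{0\})$. Thus $\zeta=0$.

The same argument applies on $\{y_2<0\}$. So $\mu$ is concentrated on $\{y_2=0\}$, and $\partial_{y_2}\mu=0$ forces $\mu=0$. This is a contradiction. $\square$

**Lemma 5.** *Under the assumptions of Theorem 1(a), there are an integer $k\ge1$ and smooth functions $r:\mathbb R^m\to[1,\infty)$ and $v:\mathbb R^m\to\mathbb R^m$ such that*
$$|\nabla r|\le Cr,\qquad r(x+z)\le Cr(x)(1+|z|)^k\quad\text{for all }x,z, \tag{9}$$
$$\sum_iv_i=0,\qquad|v|+|\nabla v|\le C/r,\qquad\sum_i\nu_i[v_i]\le-r^{-2}.$$

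*Proof.* By Lemma 3(i), there are linear coordinates $(y,u)\in\mathbb R^{m-1}\times\mathbb R$ in which the means of $\nu_i$ and $\nu_m$ differ by $(e_i,0)$ for all $i<m$. We set $v_m=-\sum_{i<m}v_i$, so that
$$\sum_i\nu_i[v_i]=\sum_{i<m}(\nu_i-\nu_m)[v_i]. \tag{10}$$
In both cases below, (9) holds uniformly in a parameter $R\ge1$. It also gives $1/r(x+z)\le C(1+|z|)^k/r(x)$. Since the $\nu_i$ have all moments, this lets us integrate Taylor remainders uniformly in $R$.

*Case $m\ge4$.* Take $r^2=R^2+|y|^2$ and $v_i=-2y_i/r^2$ for $i<m$. By Taylor's formula, (10) equals
$$\sum_{i<m}\partial_{y_i}v_i+O(r^{-3})\le-2(m-3)r^{-2}+O(r^{-3}).$$
It suffices to take $R$ large.

*Case $m=3$.* By Lemma 3(ii), the laws of $u$ under the $\nu_i$ are not all equal. By (7), they are determined by their moments. Let $k\ge2$ be the lowest order at which the moments differ, and put $s_i=\frac1{k!}\int u^k\,d(\nu_i-\nu_3)$. Take $V$ from Lemma 4. By homogeneity,
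$$\mathcal DV\le-\|x\|^{-2}/C,\qquad|\partial^\beta V|\le C_\beta\|x\|^{-1-[\beta]},\qquad\text{where }[\beta]=\beta_1+\beta_2+\beta_3/k .$$

The set $\{\|x\|\le t\}$ has volume $Ct^{2+1/k}$, so $V$ and $\mathcal DV$ are locally integrable. Moreover, $\mathcal DV$ is the distributional derivative on all of $\mathbb R^3$. To see this, let $\chi$ be smooth, zero near $0$ and one for $\|x\|\ge1$, and put $\chi_t=\chi\circ\Delta_{1/t}$. Then $\mathcal D(\chi_tV)-\chi_t\mathcal DV$ is $O(t^{-2})$ and supported in $\{\|x\|\le t\}$. It therefore tends to zero in $L^1$ as $t\to0$.

Convolve $V$ with a smooth, compactly supported probability density and multiply by a large constant. This gives a smooth $\tilde V$ on $\mathbb R^3$ with
$$\mathcal D\tilde V\le-2(1+\|x\|^2)^{-1},\qquad|\partial^\beta\tilde V|\le C_\beta(1+\|x\|)^{-1-[\beta]}.$$
Put $(v_1,v_2)=R^{-1}\tilde V\circ\Delta_{1/R}$ and $r^2=R^2+\|x\|^2$. Then $\mathcal D(v_1,v_2)\le-2r^{-2}$ and $|\partial^\beta v|\le C_\beta r^{-1-[\beta]}$, uniformly in $R$.

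Expand (10) by Taylor's formula up to total order $k$. The terms with $[\beta]<1$ vanish by the choice of $k$. Those with $[\beta]=1$ sum to $\mathcal D(v_1,v_2)$. All other terms, including the remainder, have $[\beta]\ge1+1/k$. So (10) is at most $-2r^{-2}+O(r^{-2-1/k})$, and it suffices to take $R$ large. $\square$

### Proof of (a) in Theorem 1

Take $r$ and $v$ from Lemma 5 and put $h_i=\tau_{-i}[v_i+\eta r^{-2}]$. By (9), we can fix $\eta>0$ so small that
$$\sum_i\kappa_i[h_i]=\sum_i\nu_i[v_i+\eta r^{-2}]\le-\tfrac12r^{-2}.$$
By (9) and $\sum_iv_i=0$, we also have $|h|+|\nabla h|\le C/r$ and
$$\sum_i\tau_i[h_i]=m\eta\,(\tau_1*\dots*\tau_m)[r^{-2}]\ge r^{-2}/C. \tag{11}$$

Define
$$L_i(x)=x_i-c_i+\varepsilon h_i(x)/f_i .$$
Apply Lemma 2 with $G_i(z)=\varepsilon h_i(\theta+z)/f_i$ and $\delta=C\varepsilon/r(\theta)$. By (5),
$$\mathbb P_\theta(L\le\theta)\ge1-\alpha+(\varepsilon/2-C\varepsilon^2)\,r(\theta)^{-2}.$$
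For the margin, $M(x,L)-M(x,L^0)=-\varepsilon\sum_ih_i(x)$, which is negative by (11). For the shortfall, (6) and $\gamma_i\Phi(c_i)=f_i$ give
$$U(\theta,L)-U(\theta,L^0)=-\varepsilon\sum_i\tau_i[h_i](\theta)+O\big(\varepsilon^2r(\theta)^{-2}\big).$$
The constants do not depend on $\theta$. Hence $L$ is a strict improvement for all small $\varepsilon>0$. $\square$

## Appendix C: Mathematical results for admissibility

We use the limiting Bayes method of Blyth (1951), with one prior for the coverage and another for the criterion. Define
$$W(a)=\tfrac12F(c)\exp\{2f\cdot(a-c)/F(c)\}\quad\text{for the margin},$$
$$W(a)=\sum_i\gamma_i\,\mathbb E(a_i-Z_i)^+\quad\text{for the shortfall}.$$
In both cases $\nabla W(c)=f$, so $c$ is a critical point of $Q=F-W$.

**Lemma 6.** *Consider the margin with any $m$ and $\alpha$, or the shortfall with $m\le3$ and $\alpha\le0.1$. Then $\nabla^2Q(c)$ is negative definite. For each $\delta>0$, there is a $C$ such that*
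$$Q(a)-Q(c)\le-(1+W(a))/C\qquad\text{whenever }|a-c|\ge\delta .$$

*Proof.* For the margin, $\nabla^2Q(c)=F(c)\nabla^2\log F(c)-ff^\top/F(c)$, which is negative definite by Lemma 1. Put $s=f\cdot(a-c)/F(c)$. By strict concavity of $\log F$, there is a $d>0$ with $F(a)\le F(c)e^{s-d}$ whenever $|a-c|\ge\delta$. For such $a$,
$$Q(a)-Q(c)\le F(c)\Big(e^{s-d}-\frac{1+e^{2s}}2\Big)\le-F(c)(1-e^{-d})\,\frac{1+e^{2s}}2,$$
which proves the claim.

For the shortfall, put $z=\Phi^{-1}(1-\alpha)\ge1.28$. Ehrhard's inequality gives
$$F(a)\le\Phi\big(z+f\cdot(a-c)/\phi(z)\big),$$
with equality to first order at $c$. Hence $\nabla^2F(c)$ is negative semidefinite, while $\nabla^2W$ is positive definite everywhere.

Since $c_i\ge z$ and $f_i\le\phi(c_i)$, we have
$$W(c)\le\sum_i\phi(c_i)\Big(c_i+\frac{\phi(c_i)}{\Phi(c_i)}\Big)\le3\cdot0.26<0.8 .$$
It follows that
$$\Phi\big(z+w/\phi(z)\big)\le\Phi(z)+w\qquad\text{for all }w\ge-W(c). \tag{12}$$
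If the argument on the left is at least $-z$, this holds because $\phi\ge\phi(z)$ on $[-z,z]$ and $\phi\le\phi(z)$ on $[z,\infty)$. Otherwise the left side is at most $0.1$, and the right side exceeds $0.1$.

Now put $w=W(a)-W(c)$. By strict convexity of $W$, there is a $d>0$ with $f\cdot(a-c)\le w-d$ whenever $|a-c|\ge\delta$. Then
$$Q(a)-Q(c)\le\Phi\big(z+(w-d)/\phi(z)\big)-\Phi(z)-w .$$
The right side is continuous in $w$, strictly negative on $[-W(c),\infty)$ by (12), and asymptotic to $-w$ as $w\to\infty$. This gives the claim. $\square$

**Lemma 7.** *Under the assumptions of Lemma 6, there are $\eta,C>0$ with the following property. Let $\mu,\pi$ be positive, integrable and continuously differentiable functions on $\mathbb R^m$, with $|\nabla\log\mu|$, $|\nabla\log\pi|$ and $|\log(\pi/\mu)|$ bounded by $\eta$. If $L$ is at least as good as $L^0$, then*
$$\int\min\{|L-L^0|^2,1\}\,\mu\,dx\le C\sum_i\int\frac{(\mu*\kappa_i-\pi*\tau_i)^2}{\mu}\,dx. \tag{13}$$

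*Proof.* Put $F_x(a)=\mathbb E[\mu(x-Z)\mathbf 1\{Z\le a\}]/\mu(x)$. For the margin and the shortfall, respectively, put
$$W_x(a)=\frac{\pi(x)}{\mu(x)}W(a),\qquad W_x(a)=\sum_i\gamma_i\,\frac{\mathbb E[\pi(x-Z)(a_i-Z_i)^+]}{\mu(x)} .$$
Let $Q_x=F_x-W_x$ and $a(x)=x-L(x)$. By Fubini's theorem,
$$\int F_x(a(x))\,\mu(x)\,dx=\int\mathbb P_\theta(L\le\theta)\,\mu(\theta)\,d\theta .$$
For the shortfall, the corresponding integral of $W_x(a(x))$ equals $\int U(\theta,L)\pi(\theta)\,d\theta<\infty$. For the margin, $W_x(a(x))\le W_x(c)$ for every $x$. Since $L$ is at least as good as $L^0$, we obtain in both cases
$$\int\{Q_x(a(x))-Q_x(c)\}\,\mu(x)\,dx\ge0. \tag{14}$$

Let $\eta\le1$. As functions of $z$, the ratios $\mu(x-z)/\mu(x)$ and $\pi(x-z)/\mu(x)$ differ from one by at most $C\eta e^{2|z|}$. Their gradients obey the same bound. Hence, uniformly in $x$,
$$|Q_x-Q|\le C\eta(1+W)\ \text{ on }\mathbb R^m,\qquad|\nabla^2Q_x-\nabla^2Q|\le C\eta\ \text{ on }\{|a-c|\le1\}.$$

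By Lemma 6, we can choose first $\delta$ and then $\eta$ so small that two things hold uniformly in $x$. The Hessian $\nabla^2Q_x$ is uniformly negative definite on $\{|a-c|\le\delta\}$, and $Q_x(a)-Q_x(c)\le-1/C$ outside this ball. By Taylor's formula and completing the square,
$$Q_x(a)-Q_x(c)\le C|\nabla Q_x(c)|^2-\min\{|a-c|^2,1\}/C\qquad\text{for all }a .$$
Finally, $\partial_iQ_x(c)=f_i\,(\mu*\kappa_i-\pi*\tau_i)(x)/\mu(x)$. Inserting this into (14) gives (13). $\square$

### Proof of (b) in Theorem 1

Write $\langle y\rangle=(1+|y|^2)^{1/2}$. On a Euclidean space of dimension one or two, and for $0<\delta\le1$, put
$$\mu_\delta(y)=\exp(-\langle y\rangle^\delta),\qquad\ell_\delta(y)=\delta\langle y\rangle^{\delta-1}.$$
Then $\mu_\delta$ is integrable and tends pointwise to $e^{-1}$ as $\delta\to0$. Also $|\nabla\log\mu_\delta|\le\ell_\delta\le\delta$ and $\ell_\delta(y-w)\le(1+|w|)\ell_\delta(y)$. Therefore
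$$|\mu_\delta(y-w)-\mu_\delta(y)|\le e^{3|w|}\ell_\delta(y)\mu_\delta(y). \tag{15}$$
Furthermore,
$$\int\ell_\delta^2\,\mu_\delta\,dy=O(\delta). \tag{16}$$
Indeed, in dimension two the integral equals $2\pi\delta\int_1^\infty se^{-s}\,ds$. In dimension one it is at most $C\delta^2\int\langle y\rangle^{-2}dy$.

For $m\le2$, take $\mu=\pi=\mu_\delta$. By (15) and (16), the right side of (13) is $O(\delta)$. Fatou's lemma gives $L=L^0$ almost everywhere.

For balanced $m=3$, put $u=\bar x$ and $y=x-\bar x\mathbf 1$, so that $y$ ranges over a plane. By symmetry, $\bar z$ has the same law $\bar\kappa$ under all $\kappa_i$, and the same law $\bar\tau$ under all $\tau_i$. With $p(u)=\exp(-\eta'\langle u\rangle)$, take
$$\mu(x)=\mu_\delta(y)\,(p*\bar\tau)(u),\qquad\pi(x)=\mu_\delta(y)\,(p*\bar\kappa)(u).$$
Both convolutions have logarithmic derivatives bounded by $\eta'$, and their ratios to $p$ tend to one uniformly as $\eta'\to0$. So Lemma 7 applies for a fixed small $\eta'$ and all small $\delta$.

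By (15), both $\mu*\kappa_i$ and $\pi*\tau_i$ are of the form
$$\mu_\delta(y)\big\{(p*\bar\kappa*\bar\tau)(u)+O(\ell_\delta(y)p(u))\big\}.$$
The leading terms cancel, so the right side of (13) is at most $C\int p\,du\int\ell_\delta^2\mu_\delta\,dy=O(\delta)$. Fatou's lemma again completes the proof. $\square$

### Proof of Theorem 4

Suppose that $|L_i(x^0)-L^0_i(x^0)|=2t>0$ for some $i$ and $x^0$. If the difference is positive, monotonicity gives $L_i-L_i^0\ge t$ on the set $\{x\ge x^0,\ x_i\le x_i^0+t\}$. If it is negative, then $L_i-L_i^0\le-t$ on the set $\{x\le x^0,\ x_i\ge x_i^0-t\}$.

Apply Lemma 7 with $\mu=\pi=\exp(-\delta\langle x-x^0\rangle)$. The left side of (13) is at least $\delta^{1-m}/C$. Since $|\mu*\kappa_i-\mu|\le C\delta\mu$, the right side is at most $C\delta^{2-m}$. This is impossible as $\delta\to0$. $\square$

## Appendix D: Mathematical results for the explicit improvements

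### Proof of Theorem 2

By scale equivariance we may take $\sigma=1$. Condition on $\hat\sigma=s$ and put
$$y=x-\bar x\mathbf 1,\qquad r_s^2=R^2s^2+|y|^2,\qquad r=r_1,\qquad g=-\frac{s^2y}{r_s^2},\qquad\tilde g=\frac{s^3}{r_s^2}\mathbf 1 .$$
Then (2) reads $L=x-cs\mathbf 1+\varepsilon(g+\eta\tilde g)$. Since $\sum_ig_i=0$, the statement on $\sum_iL_i$ is immediate.

Let $R\ge1$, $\eta\le1$ and $B=(1+s)^3$. From $\min(s,1)\,r\le r_s\le\max(s,1)\,r$ we get
$$|g|+|\nabla g|\le\frac{CB}r,\qquad|\tilde g|+|\nabla\tilde g|\le\frac{CB}{r^2},\qquad|\nabla^2g|\le\frac{CB}{sr^3},$$
$$\operatorname{div}g\le-(m-3)\frac{s^2}{r_s^2}\le-\frac{\min(s,1)^2}{r^2}.$$

Let $\omega_1,\dots,\omega_m$ be finite measures with all moments, such that every permutation of the coordinates permutes them accordingly. Then $\int z\,d\omega_i=d_0\mathbf 1+d\,e_i$ for some $d_0$, where $d=\int(z_1-z_2)\,d\omega_1$. We use Taylor's formula, $\sum_ig_i=0$ and $r(\theta)\le r(\theta+z)(1+|z|/R)$ to obtain
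$$\Big|\sum_i\omega_i[g_i](\theta)-d\operatorname{div}g(\theta)\Big|\le\frac{CB}{s\,r(\theta)^3}\int|z|^2(1+|z|/R)^3\,\omega_1(dz). \tag{17}$$

We apply this to two families, whose moments are bounded uniformly in $s$.

- If $\omega_i$ has density $\phi_\Sigma$ on the $i$-th face of $\{z\le cs\mathbf 1\}$, then $d=d_1(s)>0$.
- If $\omega_i$ has density $\phi_\Sigma$ on $\{z_i\le cs\}$, then $d=-d_2(s)$, where $d_2(s)=(1-\Sigma_{12})\phi(cs)>0$.

Now apply Lemma 2 with $\delta=C\varepsilon B/r(\theta)$. The conditional increase in coverage ($j=1$) and the conditional decrease in total shortfall ($j=2$) are at least
$$\frac{\varepsilon}{r(\theta)^2}\Big\{d_j(s)\min(s,1)^2-CB^2\Big(\varepsilon+\eta+\frac1{sR}\Big)\Big\}.$$
For a known variance, or at least two degrees of freedom, $B^2(1+1/s)$ is integrable with respect to the law of $\hat\sigma$. The expectation of the braces does not depend on $\theta$. It is positive for $j=1,2$ when $\varepsilon$, $\eta$ and $1/R$ are small. $\square$

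### Proof of Theorem 3

Write $c=c_m$ and $T=\max_i\theta_i-\min_i\theta_i$. We take $m\ge4$ so large that $c\ge1$.

*Step 1: Creating surplus coverage.* Form $\lfloor m/4\rfloor$ blocks of four coordinates. In each block use (2) with $\hat\sigma=1$, $\eta=0$, $\varepsilon\le1/4$ and $R=Kc$, where $K\ge1$. For the remaining coordinates use $x_i-c$. The resulting bounds $L'$ have average margin exactly $c$.

Within a block, $|g|+|\nabla g|\le2/r$. So the special case of Lemma 2 applies with $b=c$ and $\delta=2\varepsilon/r(\theta)$. For the face measures, $d\ge c\,\phi(c)\Phi(c)^3\ge c\,\phi(c)/2$, and the integral in (17) is at most $Cc^2\phi(c)$. The coverage of the block is thus at least
$$\Phi(c)^4+\frac{\varepsilon c\,\phi(c)}{r(\theta)^2}\Big(\frac12-\frac CK-C\varepsilon\Big),$$
with an absolute constant $C$. Fix $K$ and $\varepsilon$ so that the bracket is at least $1/4$.

In every block $r(\theta)^2\le K^2c^2+4T^2$. Moreover, $m\phi(c)\ge mc\,(1-\Phi(c))\ge c\alpha$. Multiplying over the independent blocks gives
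$$\mathbb P_\theta(L'\le\theta)\ge1-\alpha+\zeta\,\frac{c^2}{c^2+T^2}, \tag{18}$$
where $\zeta\in(0,1)$ depends only on $\alpha$.

*Step 2: Spending the surplus.* Put $\alpha'=\zeta/37$. Let $N_i(x)$ be the unique solution $t$ of
$$1-\Phi(x_i-t)=\alpha'\,\Phi\big(\min_{j\ne i}x_j-t\big).$$
Here the level for one coordinate is determined from the others, in the spirit of conditional calibration (Fithian and Lei, 2022). The left side increases in $t$ and the right side decreases. Conditioning on the other coordinates therefore gives
$$\mathbb P_\theta(N_i>\theta_i)=\alpha'\,\mathbb P_\theta\big(X_i<\min_{j\ne i}X_j\big).$$
These probabilities sum to $\alpha'$.

Let $E=\{\max_ix_i-\min_ix_i\le3c\}$. Define $L_i=\max(L_i',N_i)$ on $E$, and $L=L'$ elsewhere. The average margin of $L$ never exceeds $c$, and its coverage is lower than that of $L'$ by at most $\min\{\alpha',\mathbb P_\theta(E)\}$.

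If $T\le6c$, the surplus in (18) is at least $\alpha'$. If $T>6c$, the surplus is at least $\zeta c^2/(2T^2)$. In that case Chebyshev's inequality, applied to the difference of the two estimates with extreme means, gives $\mathbb P_\theta(E)\le8/T^2$. So $L$ is valid as soon as $c^2\ge16/\zeta$.

*Step 3: The gain.* Put $b=(2\log(1/\alpha'))^{1/2}$ and $d_i=(x_i-\min_jx_j)/2\ge0$. At $t=x_i-d_i-b$ we have
$$1-\Phi(x_i-t)\le e^{-b^2/2}\Phi(-d_i)\le\alpha'\,\Phi\big(\min_{j\ne i}x_j-t\big).$$
Hence $x_i-N_i\le d_i+b$. On $E$, the average margin is therefore at most
$$\tfrac12\big(\bar X-\min_jX_j\big)+b\le\tfrac12\big(T+\bar Z-\min_jZ_j\big)+b .$$
Finally, $c\sim(2\log m)^{1/2}$ and $\max_j|Z_j|=(1+o_P(1))c$. If $T=o(c)$, then $\mathbb P_\theta(E)\to1$, and the last bound is at most $(\tfrac12+o_P(1))c$. $\square$
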